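\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ty}{\tilde{\mathbf{y}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fr}{\mathrm{free}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\Sw}{\mathbb{S}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\bra}[1]{\langle#1|}
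\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{MacWilliams Duality for the Free-Distance Enumerators of Classical and Quantum Convolutional Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known MacWilliams identities for convolutional codes (CCs) relate weight adjacency matrices or terminated codes. The free-distance enumerator, which counts fundamental paths by weight and length, does not determine its counterpart for the dual code. We show that it nevertheless obeys an exact MacWilliams identity: it determines a polynomial that transforms like the weight enumerator of a block code. The encoders of the code and of its dual may be chosen independently and need not be minimal. If the dual encoder has no nontrivial zero-output cycle, we obtain a closed formula that gives the dual free distance $d$ and the dual distance spectrum at all weights below $2d$. This range is optimal for every field and every $d\ge2$. As a relation between radii of convergence, the identity extends to entanglement-assisted quantum CCs on qubits with an arbitrary seed unitary, Clifford or not. For a forgetful seed without entanglement assistance, one scalar enumerator determines the quantum free distance and its multiplicity, even if the code is degenerate.
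\end{abstract}

\section{Introduction}

The MacWilliams identity computes the weight distribution of the dual of a linear block code from a single polynomial, the weight enumerator of the code \cite{MS77}.

For a convolutional code (CC), error analysis rests on the \emph{free-distance enumerator} $W_\fr(y,D)$ \cite{Vit71}. It counts the fundamental paths of the state diagram, with $y$ marking weight and $D$ marking length, and $W_\fr(y,1)$ is the \emph{distance spectrum}. Shearer and McEliece \cite{SM77} found two CCs with the same free-distance enumerator whose duals have different spectra.

Later work therefore turned to other enumerators. Extending a result of Abdel-Ghaffar \cite{AG92}, Gluesing-Luerssen and Schneider \cite{GLS08,GLS09} proved a MacWilliams identity for the weight adjacency matrix (WAM) of a minimal encoder. This is a $q^m\times q^m$ polynomial matrix when there are $m$ memory symbols over $\Fq$. Forney \cite{For11} extended the identity to any pair of mutually dual realizations. Bocharova \emph{et al.} \cite{BHJK12} and Forney \cite{For10,For11} gave identities for truncated and tail-biting codes, whose enumerators are row sums, column sums or traces of powers of the WAM. Lai, Hsieh and Lu \cite{LHL16} found a direct proof of the WAM identity and extended it to input-parity WAMs and to quantum codes. In their diagram of relations between enumerators, every route from a code to its dual passes through a full matrix, and none starts from the free-distance enumerator.

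This paper shows that the free-distance enumerator alone supports a MacWilliams identity, and finds how far it determines the dual spectrum. For an $(n,k)$ CC over $\Fq$, put
\[
F(y,D)=D+W_\fr(y,D),\qquad \tilde y=\frac{1-y}{1+(q-1)y},\qquad \kappa=\frac{(1+(q-1)y)^n}{q^k}.
\]
Exactly one irreducible factor $P$ of the numerator of $1-F$ vanishes at $(1,q^{-k})$, and we scale it so that $P(y,0)=1$. For any encoder of the code and any encoder of its dual, we prove that
\[
P^\perp(y,D)=P(\tilde y,\kappa D).
\]
For encoders without memory this is the MacWilliams identity for block codes. Suppose further that the dual encoder has no zero-output cycle except the idle loop, as is true of minimal encoders, and let $d$ be the dual free distance. Then
\[
W^\perp_\fr(y,1)=\frac{F(\tilde y,\kappa)-1}{\kappa\,(\partial_DF)(\tilde y,\kappa)}+O(y^{2d}).
\]
Both statements are in Theorem~\ref{thm:main}, which also covers split weights. In particular, the free-distance enumerator determines $d$. The dual spectra in the example of \cite{SM77} begin $y^2+4y^3+5y^4$ and $y^2+4y^3+4y^4$, so they differ at the first weight our formula leaves open. We construct such a pair for every $q$ and every $d\ge2$ (Theorem~\ref{thm:sharp}).

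The closest earlier work is \cite{For10}. There Forney observed that the weight distribution per unit time of a terminated code agrees with the spectrum below twice the free distance, and he suggested a Perron--Frobenius analysis without carrying it out. For minimal encoders, duality of the eigenvalues of the WAMs is immediate from \cite{GLS09}. Recovering a Perron eigenvalue from first-return paths is also standard \cite{Sen81}. To our knowledge, it has not been noticed that these facts lead from the free-distance enumerator to the dual spectrum.

For quantum convolutional codes (QCCs) \cite{PTO09,WHB14}, the identity of \cite{LHL16} concerns $4^m\times4^m$ WAMs and requires a Clifford seed. The tensor enumerators of Cao and Lackey \cite{CL22} provide a matrix identity without that requirement. More recently, transfer matrices have been used to compute enumerators of stabilizer chains \cite{WKLC26}, and the Fourier method of \cite{LHL16} has been developed for general quantum block codes \cite{Lai26}. We prove a scalar identity for every seed unitary on qubits, with or without entanglement assistance (Theorem~\ref{thm:quantum}). For forgetful seeds without entanglement assistance, we deduce a convolutional version of the Shor--Laflamme criterion \cite{SL97}, in which the free distance is the order of vanishing of a function built from one enumerator (Theorem~\ref{thm:distance}).

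Section~\ref{sec:pre} develops the generating functions used in both settings. Section~\ref{sec:cc} treats classical codes and the optimality of the formula. Section~\ref{sec:qcc} treats quantum codes, and Section~\ref{sec:conclusion} concludes.

\section{Split Weight Generating Functions and Walk Enumerators}\label{sec:pre}

\subsection{The MacWilliams Substitution}

Let $\by=(y_1,\dots,y_n)$. If $\bc$ is a finite sequence of frames in $\Fq^n$, write $\by^{\bc}=\prod_iy_i^{w_i}$, where $w_i$ is the number of frames whose $i$th symbol is nonzero. The variables may be identified in groups in any fixed way, and all definitions, statements and proofs are then read in the remaining variables. One group gives Hamming weights, and two groups give input-parity weights. We write $O(\by^j)$ for a power series all of whose terms have total degree at least $j$ in $\by$.

For real $k$, put
\[
\tilde y_i=\frac{1-y_i}{1+(q-1)y_i},\qquad \kappa_k(\by)=q^{-k}\prod_{i=1}^n\bigl(1+(q-1)y_i\bigr).
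\]
The map $\by\mapsto\ty$ is an involution of $[0,1]^n$ that exchanges $\zero$ and $\one=(1,\dots,1)$, and
\begin{equation}\label{eq:kappa}
\kappa_k(\by)\,\kappa_{n-k}(\ty)=1 .
\end{equation}
For a linear block code $\cT\subseteq(\Fq^n)^N$, let $g_\cT(\by)=\sum_{\bc\in\cT}\by^\bc$. The split MacWilliams identity \cite{MS77,LHL16} states that
\begin{equation}\label{eq:block}
g_{\cT^\perp}(\by)=\frac{q^{kN}}{|\cT|}\,\kappa_k(\by)^N g_\cT(\ty).
\end{equation}

\subsection{Walk Enumerators}

\begin{definition}
A \emph{walk enumerator} is a series
\[
W(\by,D)=\sum_{N\ge0}W_N(\by)D^N,\qquad W_N(\by)=\bra{l}\Lambda(\by)^N\ket{r},
\]
where $\Lambda$ is a square matrix over $\mathbb C[\by]$ and $\bra l,\ket r$ are constant vectors, such that $W_0=1$ and every $W_N$ has nonnegative coefficients and constant term $1$. We put
\begin{equation}\label{eq:renewal}
F=1-1/W,\qquad W_\fr=F-D .
\end{equation}
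For $\by\in[0,1]^n$, let $\rho(\by)\in(0,1]$ be the radius of convergence of $W(\by,\cdot)$.
\end{definition}

The series $W$ is a rational function. By Pringsheim's theorem \cite[Thm.~IV.6]{FS09}, a power series with nonnegative coefficients is singular at its radius of convergence. Hence $\rho(\by)$ is the least positive zero of the rational function $D\mapsto1-D-W_\fr(\by,D)$.

We call $W$ \emph{regular} at $\by_0\in[0,1]^n$ if $\Lambda(\by_0)$ has an algebraically simple eigenvalue $\lambda_0>0$, all other eigenvalues have smaller modulus, and $u_0=\lim_NW_N(\by_0)/\lambda_0^N$ is nonzero.

\begin{lemma}\label{lem:regular}
Let $W$ be regular at $\by_0$. On a complex neighborhood $\Omega$ of $\by_0$, the dominant eigenvalue $\lambda(\by)$ of $\Lambda(\by)$ is analytic and, uniformly on $\Omega$,
\begin{equation}\label{eq:asym}
W_N=u\lambda^N+O(\theta^N),
\end{equation}
where $u$ is analytic and nonvanishing and $0<\theta<\inf_\Omega|\lambda|$. We have $\rho=1/\lambda$ on $\Omega\cap[0,1]^n$. Moreover, $F$ is analytic at $(\by_0,1/\lambda_0)$, its derivative $\partial_DF$ equals $\lambda_0/u_0$ there, and $F(\by,1/\lambda(\by))=1$ near $\by_0$.
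\end{lemma}

\begin{proof}
Choose $\theta\in(0,\lambda_0)$ larger than the moduli of the other eigenvalues of $\Lambda(\by_0)$. On a small closed polydisc about $\by_0$, all eigenvalues but one stay in $|z|<\theta$. The remaining eigenvalue $\lambda$ and its spectral projection $\Pi$ are analytic, and
\[
\Lambda^N=\lambda^N\Pi+\frac1{2\pi i}\oint_{|z|=\theta}z^N(zI-\Lambda)^{-1}\,dz .
\]
This gives \eqref{eq:asym} with $u=\bra l\Pi\ket r$, after shrinking the polydisc if necessary. Thus $W=u/(1-\lambda D)+R$, where $R$ is analytic for $\by\in\Omega$ and $|D|<1/\theta$. The only pole in this disc is $1/\lambda$, so Pringsheim's theorem gives $\rho=1/\lambda$. The remaining claims follow from
\begin{equation}\label{eq:local}
1-F=\frac{1-\lambda D}{u+(1-\lambda D)R}.
\end{equation}
\end{proof}

The next lemma turns a MacWilliams relation that holds only up to a bounded factor into exact statements.

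\begin{lemma}\label{lem:transfer}
Let $W,W'$ be walk enumerators and let $\kappa=\kappa_k(\by)$. Suppose that, for some constant $\gamma>0$,
\begin{equation}\label{eq:sandwich}
\gamma^{-1}W'_N(\by)\le\kappa^NW_N(\ty)\le\gamma W'_N(\by)\qquad(N\ge0,\ \by\in[0,1]^n).
\end{equation}
Then $\rho'(\by)=\rho(\ty)/\kappa$ on $[0,1]^n$. If also $W$ is regular at $\one$, $W'$ is regular at $\zero$, and $W'_\fr=O(\by^d)$ with $d\ge1$, then
\begin{equation}\label{eq:newton}
W'_\fr(\by,1)=\frac{F(\ty,\kappa)-1}{\kappa\,(\partial_DF)(\ty,\kappa)}+O(\by^{2d}).
\end{equation}
Both sides are analytic at $\zero$, and the denominator is nonzero there.
\end{lemma}

\begin{proof}
The first claim follows by taking $N$th roots in \eqref{eq:sandwich}.

For the second, note that $W'(\zero,D)=1/(1-D)$. Hence $\lambda'(\zero)=1$, and the denominator in \eqref{eq:local} for $W'$ equals $1$ at $\by=\zero$ for all $|D|<1/\theta$. By compactness, $W'_\fr$ is analytic on a polydisc $|y_i|<\varepsilon$, $|D|<1+\varepsilon$, and its power series converges there.

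Extend $\rho'$ analytically to a neighborhood of $\zero$ as $1/\lambda'$. By Lemma~\ref{lem:regular},
\[
1-\rho'=W'_\fr(\by,\rho')=O(\by^d).
\]
Since $\partial_DW'_\fr=O(\by^d)$ as well, replacing $\rho'$ by $1$ in the middle term changes it by $O(\by^{2d})$. Therefore
\begin{equation}\label{eq:rhospec}
1-\rho'(\by)=W'_\fr(\by,1)+O(\by^{2d}).
\end{equation}
By the first claim, $\kappa\rho'(\by)=1/\lambda(\ty)$ for small nonnegative $\by$, and hence for all small complex $\by$. Lemma~\ref{lem:regular} for $W$ at $\one$ and Taylor's formula now give
\[
1=F(\ty,\kappa\rho')=F(\ty,\kappa)-(1-\rho')\,\kappa\,(\partial_DF)(\ty,\kappa)+O(\by^{2d}).
\]
The same lemma shows that the coefficient of $1-\rho'$ is nonzero at $\by=\zero$. Solve for $1-\rho'$ and use \eqref{eq:rhospec}.
\end{proof}

\section{The MacWilliams Identity for Classical Convolutional Codes}\label{sec:cc}

\subsection{Encoders, Free-Distance Enumerators, and the MacWilliams Identity}

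An $(n,k)$ CC $\cC$, with $0<k<n$, consists of the polynomial vectors in a $k$-dimensional subspace of $\Fq(D)^n$. Its free distance is the least weight of a nonzero codeword. As in \cite{For11,LHL16}, the dual is the $(n,n-k)$ CC
\[
\cC^\perp=\{\bc'\in\Fq[D]^n:\ \bc(D)\bc'(D^{-1})^T=0\text{ for all }\bc\in\cC\}.
\]
An \emph{encoder} of $\cC$ is any linear system
\[
\bw_{j+1}=\bw_jA+\bu_jB,\qquad \mathbf p_j=\bw_jC+\bu_jE,\qquad\bu_j\in\Fq^k,
\]
such that the rows of $G(D)=B(D^{-1}I-A)^{-1}C+E$ span the same $\Fq(D)$-space as $\cC$. It may be recursive, nonminimal or catastrophic.

We discard the states that cannot be reached from $\zero$. The others form a vector space, whose dimension we denote by $m$. By the Cayley--Hamilton theorem, every state can be reached from $\zero$ in exactly $m$ steps. Every state $\bw$ can also be driven to $\zero$ in $m$ steps, using the inputs that lead from $\zero$ to $-\bw A^m$.

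The state diagram has one edge for each pair $(\bw,\bu)$, and the edge $(\zero,\zero)$ is the \emph{idle loop}. The $(\bw,\bw')$ entry of the WAM $\Lambda(\by)$ is the sum of $\by^{\mathbf p}$ over the outputs $\mathbf p$ of the edges from $\bw$ to $\bw'$. Let $\cT_N\subseteq\cC$ be the space of outputs of the $N$-step walks from $\zero$ to $\zero$. Since $G$ has rank $k$, distinct walks of this kind have distinct outputs. Hence
\begin{equation}\label{eq:TN}
W_N(\by):=\bra\zero\Lambda(\by)^N\ket\zero=g_{\cT_N}(\by),\qquad \dim\cT_N\ge kN-m,
\end{equation}
with equality in the dimension bound for $N\ge m$.

These polynomials form a walk enumerator. Cutting a walk at its visits to $\zero$ shows that $F$ in \eqref{eq:renewal} counts the first-return walks from $\zero$. Those other than the idle loop are the \emph{fundamental paths}, so $W_\fr$ is the usual free-distance enumerator \cite{McE98,GL05,LHL16}.

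A \emph{silent cycle} is a cycle with zero output other than the idle loop. We use two standard facts about minimal encoders \cite{For70,GL05}: they have no silent cycle, and their $\cT_N$ consists of all codewords of degree less than $N$.

\begin{lemma}\label{lem:encoder}
The following hold for every encoder of $\cC$.
\begin{enumerate}
\item[(a)] $W$ is regular on $(0,1]^n$. At $\one$ we have $\lambda_0=q^k$ and $u_0=q^{-m}$.
\item[(b)] The numerator of $1-F$ in lowest terms has exactly one irreducible factor $P\in\mathbb Q[\by,D]$ that vanishes at $(\one,q^{-k})$, and it can be scaled so that $P(\by,0)=1$. This $P$ is irreducible in $\mathbb Q(\by)[D]$, and $P(\by,\rho(\by))=0$ on $(0,1]^n$.
\item[(c)] If there is no silent cycle, then $W$ is regular at $\zero$, and the least weight of a fundamental path is the free distance of $\cC$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Any two states are joined by a walk of length $2m$, so $\Lambda(\by)$ is primitive for positive $\by$. Regularity follows from the Perron--Frobenius theorem \cite{Sen81}. The linear map $(\bw,\bu)\mapsto\bw A+\bu B$ is onto, so every state has $q^k$ incoming and $q^k$ outgoing edges. Thus $q^{-k}\Lambda(\one)$ is primitive and doubly stochastic, and all entries of its powers tend to $q^{-m}$.

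(b) By (a) and Lemma~\ref{lem:regular}, $\rho$ is real analytic on the connected set $(0,1]^n$, and the numerator vanishes on its graph. Analytic functions on this set form an integral domain, so some irreducible factor $P$ vanishes on the whole graph, and in particular at $(\one,q^{-k})$. By Cramer's rule the numerator divides $\det(I-D\Lambda(\by))$. At $\by=\one$ this determinant has a simple zero at $D=q^{-k}$, which proves uniqueness. At $D=0$ it equals $1$, so $P(\by,0)$ is a nonzero constant. Gauss's lemma gives irreducibility over $\mathbb Q(\by)$.

(c) The matrix $\Lambda(\zero)$ is the adjacency matrix of a graph whose only cycle is the idle loop. After reordering the states it is triangular, with one diagonal entry $1$ and the others $0$. Since $W_N(\zero)=1$, this proves regularity. The output of a fundamental path is a nonzero codeword. Conversely, a nonzero codeword, suitably delayed, is $\bu(D)G(D)$ for a power series $\bu(D)$. The corresponding walk eventually has zero output, so it ends in the idle loop. It therefore contains a fundamental path whose weight is at most that of the codeword.
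\end{proof}

From now on $P$ is scaled as in (b), and a superscript $\perp$ marks the quantities of an encoder of $\cC^\perp$.

\begin{theorem}\label{thm:main}
Let $\cC$ be an $(n,k)$ CC over $\Fq$ and let $\kappa=\kappa_k(\by)$. Choose any encoder of $\cC$ and any encoder of $\cC^\perp$. Then $\rho^\perp(\by)=\rho(\ty)/\kappa$ on $[0,1]^n$, and
\begin{equation}\label{eq:main}
P^\perp(\by,D)=P(\ty,\kappa D).
\end{equation}
If the encoder of $\cC^\perp$ has no silent cycle and $d$ is the free distance of $\cC^\perp$, then
\begin{equation}\label{eq:spectrum}
W^\perp_\fr(\by,1)=\frac{\kappa-1+W_\fr(\ty,\kappa)}{\kappa\bigl(1+(\partial_DW_\fr)(\ty,\kappa)\bigr)}+O(\by^{2d}).
\end{equation}
The denominator equals $q^m$ at $\by=\zero$, and $d$ is the order of vanishing of the numerator there.
\end{theorem}

\begin{proof}
Let $\cT'_N$ and $m'$ belong to the encoder of $\cC^\perp$. Taking the constant term of $\bc(D)\bc'(D^{-1})^T=0$ shows that $\cT'_N$ is contained in the block dual $(\cT_N)^\perp$. By \eqref{eq:block} and \eqref{eq:TN}, for $\by\in[0,1]^n$,
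\[
W^\perp_N(\by)\le g_{(\cT_N)^\perp}(\by)\le q^m\kappa^NW_N(\ty).
\]
Exchange the two codes, replace $\by$ by $\ty$, and use \eqref{eq:kappa}. This gives $\kappa^NW_N(\ty)\le q^{m'}W_N^\perp(\by)$. Thus \eqref{eq:sandwich} holds, and Lemma~\ref{lem:transfer} gives $\rho^\perp(\by)=\rho(\ty)/\kappa$.

The substitution $(\by,D)\mapsto(\ty,\kappa D)$ is an automorphism of $\mathbb Q(\by)[D]$. Hence $P(\ty,\kappa D)$ is irreducible over $\mathbb Q(\by)$, and it has the analytic function $\rho^\perp$ as a root. By Lemma~\ref{lem:encoder}(b), the same is true of $P^\perp$. The two polynomials are therefore proportional over $\mathbb Q(\by)$. Both equal $1$ at $D=0$, which proves \eqref{eq:main}.

If the dual encoder has no silent cycle, parts (a) and (c) of Lemma~\ref{lem:encoder} supply the remaining hypotheses of Lemma~\ref{lem:transfer}, and \eqref{eq:newton} becomes \eqref{eq:spectrum}. At $\by=\zero$ the denominator is $q^{-k}\lambda_0/u_0=q^m$. The left side vanishes to order exactly $d<2d$, and so does the numerator.
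\end{proof}

\textbf{Remark:} Fixing one encoder in \eqref{eq:main} and varying the other shows that $P$ is an invariant of the code. If $m=0$, then $P=1-Dg(\by)$, where $g$ is the enumerator of the underlying block code, and \eqref{eq:main} is the usual MacWilliams identity. The hypothesis on silent cycles is needed for the left side of \eqref{eq:spectrum} to exist. Indeed, a silent cycle avoids $\zero$ by the injectivity used in \eqref{eq:TN}, so it produces infinitely many fundamental paths of the same weight.

\begin{example}
Let $q=4$ and $G=(1+D,\,1+\omega D,\,1+\omega^2D)$, where $\omega^2+\omega+1=0$. This code underlies a rate-$1/3$ QCC of \cite{FGG07}. Here
\[
W_\fr(y,D)=\frac{3y^6D^2}{1-3y^2D},\qquad\kappa=\frac{(1+3y)^3}4 .
\]
With $\sigma=1-3y+15y^2-9y^3$, the numerator in \eqref{eq:spectrum} is $12y^3(1+6y+3y^2-5y^3)/\sigma$, and the denominator is $4(1-3y-3y^2+O(y^3))/\sigma$. Hence $d=3$ and
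\[
W^\perp_\fr(y,1)=3y^3+27y^4+99y^5+O(y^6).
\]
\end{example}

\subsection{Krawtchouk Relations and Input-Output Enumerators}

Up to weight $d$, formula \eqref{eq:spectrum} reduces to linear equations of the kind familiar from block codes. Define the Krawtchouk polynomials by $\sum_jK_j(w;L)y^j=(1-y)^w(1+(q-1)y)^{L-w}$.

\begin{corollary}
For any encoder of $\cC$, let $F_{\ell,w}$ be the number of first-return walks of length $\ell$ and weight $w$, including the idle loop. Let $d$ be the free distance of $\cC^\perp$, and let $A^\perp_d$ be the number of fundamental paths of weight $d$ in a minimal encoder of $\cC^\perp$. Then
\[
\sum_{\ell,w}F_{\ell,w}\,q^{-k\ell}K_j(w;n\ell)=
\begin{cases}0,&0<j<d,\\ q^mA^\perp_d,&j=d.\end{cases}
\]
\end{corollary}

\begin{proof}
Since $\Lambda(1)$ is irreducible, its principal submatrix on the nonzero states has spectral radius less than $q^k$ \cite{Sen81}. So the series $F=\sum F_{\ell,w}y^wD^\ell$ converges absolutely and uniformly near $(1,q^{-k})$. The sum in the statement is therefore the coefficient of $y^j$ in $F(\tilde y,\kappa)$. By Theorem~\ref{thm:main}, $F(\tilde y,\kappa)=1+q^mA_d^\perp y^d+O(y^{d+1})$.
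\end{proof}

The theorem also applies to the input-parity enumerators of \cite{LHL16}. Suppose that the encoder of $\cC$ is systematic in the first $k$ coordinates, and that the encoder of $\cC^\perp$ is systematic in the last $n-k$ and has no silent cycle. In \eqref{eq:spectrum}, put $y_1=\dots=y_k=y$ and $y_{k+1}=\dots=y_n=xy$. The left side becomes the input-output spectrum of $\cC^\perp$, with $x$ marking input weight. The right side involves only the input-parity free-distance enumerator of $\cC$, and the error term is divisible by $y^{2d}$. This gives the terms of weights $d,\dots,2d-1$ in the union bound on the bit error rate of $\cC^\perp$.

\subsection{Optimality}

The two codes of Shearer and McEliece differ only by a delay of one output, as noted in \cite{For10}. We use the same device to show that the error term in \eqref{eq:spectrum} cannot be improved by any formula.

\begin{theorem}\label{thm:sharp}
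For every prime power $q$ and every $d\ge2$, there are two CCs over $\Fq$ with the following properties, all encoders being minimal. The codes have the same $n,k,m$ and the same enumerator $W_\fr(y_1,\dots,y_n,D)$. Both duals have free distance $d$, but their spectra differ at weight $2d$.
\end{theorem}

\begin{proof}
Let $\cB$ be an $[n,k]$ block code and $J\subseteq\{1,\dots,n\}$. Let $\Delta_J$ be the diagonal matrix with entry $D$ at the positions in $J$ and $1$ elsewhere. Let $\cC(\cB,J)$ consist of the polynomial vectors of the form $\sum_{t\in\mathbb Z}D^t\bx_t\Delta_J$, where the sum is finite and $\bx_t\in\cB$. This is an $(n,k)$ CC. Since $\Delta_J(D)\Delta_J(D^{-1})=I$, its dual is $\cC(\cB^\perp,J)$.

For $N\ge1$, such a sum is a polynomial of degree less than $N$ exactly when $\bx_{-1}$ is supported in $J$, $\bx_{N-1}$ is supported outside $J$, and $\bx_t=\zero$ for $t<-1$ and for $t\ge N$. Let $g=g_\cB$, and let $h$ be the product of the enumerators of the subcodes of $\cB$ supported in $J$ and outside $J$. Then $W_N=hg^{N-1}$ for $N\ge1$, and \eqref{eq:renewal} gives
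\begin{equation}\label{eq:delay}
F=\frac{Dh}{1-D(g-h)},\qquad W_\fr(\by,1)=\frac{g-1}{1-(g-h)}.
\end{equation}

Now put $n=2k+d$, with $k\ge d$ so large that $q^{k-1}+(nq)^{d-1}<q^k$. We choose the columns of a generator matrix of $\cB$ in order. The first $d$ are $d-1$ distinct unit vectors and their sum. The other positions form two groups $Z_1,Z_2$ of size $k$. Each column in these groups is chosen outside the span of the earlier columns of its own group, and outside the span of every $d-1$ earlier columns. The inequality on $k$ makes this possible. Then $Z_1$ and $Z_2$ are information sets of $\cB$. Also, the only nonzero words of $\cB^\perp$ of weight at most $d$ are $q-1$ words with support $\{1,\dots,d\}$.

Take $J_1=Z_1$ and $J_2=Z_1\cup\{1\}$. Each $J_i$ and its complement contain an information set, so $h=1$ for both codes $\cC(\cB,J_i)$. By \eqref{eq:delay} they have the same free-distance enumerator, and by \eqref{eq:TN} both have $m=k$.

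For the duals, use Hamming weights and apply \eqref{eq:delay} to $\cB^\perp$. Modulo $y^{d+1}$ we have $g\equiv1+(q-1)y^d$, while $h\equiv g$ for $J_1$ and $h\equiv1$ for $J_2$. The dual spectrum is
\[
(g-1)+(g-1)(g-h)+O(y^{3d}).
\]
It starts at weight $d$ in both cases, and its coefficient of $y^{2d}$ is larger by $(q-1)^2$ for $J_2$ than for $J_1$.
\end{proof}

The path lengths are also needed: the spectrum alone does not determine even the dual free distance.

\begin{example}
Consider two binary $2\times15$ generator matrices. The columns of $G_1$ are $(1,1)^T$, $(1,0)^T$, $(0,D)^T$, with multiplicities $5,9,1$. The columns of $G_2$ are $(1,0)^T$, $(1,1)^T$, $(1,1+D)^T$, $(0,1+D)^T$, $(0,D)^T$, $(0,0)^T$, with multiplicities $4,1,1,1,5,3$. Both are minimal with $m=1$, and their WAMs are
\[
\begin{pmatrix}1+y^{14}&y^5+y^9\\ y+y^{15}&y^6+y^{10}\end{pmatrix},\qquad
\begin{pmatrix}1+y^{6}&y^3+y^5\\ y^7+y^{11}&y^6+y^{10}\end{pmatrix}.
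\]
In both cases
\[
W_\fr(y,1)=\Lambda_{00}-1+\frac{\Lambda_{01}\Lambda_{10}}{1-\Lambda_{11}}=\frac{y^6+y^{10}+y^{14}}{1-y^6-y^{10}}.
\]
The matrix $G_1$ has repeated columns but no zero column, while $G_2$ has a zero column. So the dual free distances are $2$ and $1$.
\end{example}

\subsection{Relation Diagram}

The whole dual spectrum can be recovered if one also records the order in which weights occur along a fundamental path. Define the \emph{ordered} enumerators $F^{\rm o}_N(z_1,\dots,z_N)$ and $W^{\rm o}_N(z_1,\dots,z_N)$ by summing $\prod_jz_j^{\wt(\mathbf p_j)}$ over the outputs $(\mathbf p_1,\dots,\mathbf p_N)$ of the first-return walks and of all closed walks at $\zero$, respectively. The two families determine each other through
\[
W^{\rm o}_N(z_1,\dots,z_N)=\sum_{\ell=1}^NF^{\rm o}_\ell(z_1,\dots,z_\ell)\,W^{\rm o}_{N-\ell}(z_{\ell+1},\dots,z_N).
\]
The following is a consequence of the duality between subcodes and projections used in \cite{For10}.

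\begin{proposition}\label{prop:ordered}
For minimal encoders of $\cC$ and $\cC^\perp$,
\[
W^{{\rm o},\perp}_N(z_1,\dots,z_N)=\frac{\prod_j(1+(q-1)z_j)^n}{q^{k(N+2m)-m}}\;
W^{\rm o}_{N+2m}(\underbrace{1,\dots,1}_m,\tilde z_1,\dots,\tilde z_N,\underbrace{1,\dots,1}_m).
\]
\end{proposition}

\begin{proof}
Apply the block MacWilliams identity to $\cT_{N+2m}$ with one variable per frame, and set the first $m$ and last $m$ variables to $0$. This shows that the right side enumerates the $N$-frame words orthogonal to the middle $N$ frames of every word of $\cT_{N+2m}$. Every $N$-step walk extends to a closed walk at $\zero$ by adding $m$ steps at each end. So these middle parts are all the $N$-frame windows of codewords padded with zeros. A word is orthogonal to all such windows exactly when it lies in $\cC^\perp$.
\end{proof}

For minimal encoders and given $q,n,k,m$, the results fit into the following diagram, in which the source of an arrow determines its target. The last vertical arrows come from \eqref{eq:rhospec}, since $\rho$ is the unique root of $P$ that tends to $1$ as $y\to0$.
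\[
\begin{array}{ccc}
\Lambda(y)&\overset{\text{WAM identity}}{\longleftrightarrow}&\Lambda^\perp(y)\\
\downarrow&&\downarrow\\
(F^{\rm o}_N)_{N\ge1}&\overset{\text{Proposition~\ref{prop:ordered}}}{\longleftrightarrow}&(F^{{\rm o},\perp}_N)_{N\ge1}\\
\downarrow&&\downarrow\\
W_\fr(y,D)&&W^\perp_\fr(y,D)\\
\downarrow&&\downarrow\\
P(y,D)&\overset{\text{Theorem~\ref{thm:main}}}{\longleftrightarrow}&P^\perp(y,D)\\
\downarrow&&\downarrow\\
\text{spectrum below }2d_\fr(\cC)&&\text{spectrum below }2d_\fr(\cC^\perp)
\end{array}
\]

\section{The MacWilliams Identity for Quantum Convolutional Codes with Arbitrary Seeds}\label{sec:qcc}

\subsection{Seeds and Their Enumerators}

An entanglement-assisted QCC is encoded by repeated use of a seed unitary on $m+n$ qubits \cite{WHB14,LHL16}. Its inputs are a memory $\sM$ of $m$ qubits, a logical system $\sL$ of $k$ qubits, a system $\sE$ of $c$ qubits maximally entangled with the receiver, and $n-k-c$ ancillas in the state $\ket0$. Its outputs are a physical frame $\sP$ of $n$ qubits and the new memory. We allow any unitary. Fixing the ancillas gives an isometry $V$, and $N$ uses give an isometry $V_N$:
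\[
V:\sM\otimes\sL\otimes\sE\to\sP\otimes\sM,\qquad
V_N:\sM\otimes\sL^{\otimes N}\otimes\sE^{\otimes N}\to\sP^{\otimes N}\otimes\sM .
\]
Following \cite{LHL16}, the dual code is obtained by exchanging the roles of $\sL$ and $\sE$.

A \emph{Pauli operator} will mean a tensor product of the four Hermitian Pauli matrices, and its weight is the number of nonidentity factors. Let $\tau$ be the trace divided by the dimension, and put $\|O\|^2=\tau(O^\dagger O)$. Subscripts on $\tau$ indicate normalized partial traces over all frames of the named systems. For a Pauli operator $g$ on $N$ physical frames, define
\[
\hat g=V_N^\dagger(g\otimes I)V_N,\qquad a(g)=\|\tau_{\sM\sL}\,\hat g\|^2,\qquad b(g)=\|\tau_{\sM\sE}\,\hat g\|^2,
\]
and let
\[
W^a_N(y)=\sum_ga(g)y^{\wt(g)},\qquad W^b_N(y)=\sum_gb(g)y^{\wt(g)}.
\]
Duality exchanges $a$ and $b$. If $m=c=0$, then $W_1^a$ and $W_1^b$ are the Shor--Laflamme enumerators \cite{SL97}.

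For a Clifford seed, $\hat g$ is zero or a Pauli operator up to sign. Then $W^a_N$ and $W^b_N$ count the $N$-step walks that begin and end at the identity memory operator, in the state diagrams of the simplified stabilizer and of its centralizer, respectively. So \eqref{eq:renewal} gives the free-distance enumerators of these two diagrams. For a general seed we take \eqref{eq:renewal} as the definition of $W^a_\fr$ and $W^b_\fr$.

To write these series as walk enumerators we use two copies of the encoder, following Rains's treatment of block codes \cite{Rai98}. Let $\VV=V\otimes V$, and let $\Sw_{\mathsf R}$ swap the two copies of a system $\mathsf R$. For a Pauli operator $g$ on one frame and an operator $O$ on $\sM\otimes\sM$, put
\begin{align*}
\Lambda_{a,g}(O)&=2^{-2k-c}\,\Tr_{\sL\sE}\bigl[\VV^\dagger(g\otimes g\otimes O)\VV\,\Sw_\sE\bigr],\\
\Lambda_{b,g}(O)&=2^{-k-2c}\,\Tr_{\sL\sE}\bigl[\VV^\dagger(g\otimes g\otimes O)\VV\,\Sw_\sL\bigr],
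\end{align*}
where both copies of $\sL$ and $\sE$ are traced out. Let $\Lambda_a(y)=\sum_gy^{\wt(g)}\Lambda_{a,g}$, and define $\Lambda_b(y)$ likewise.

For $g=g_1\otimes\dots\otimes g_N$, let $\Lambda_{b,g}=\Lambda_{b,g_1}\circ\dots\circ\Lambda_{b,g_N}$. Earlier uses of $V$ do not act on later inputs, so this map is given by the same formula with $V_N,kN,cN$ in place of $V,k,c$. For an operator $X$ on $\sM$, expand
\begin{equation}\label{eq:expand}
\tau_\sE\bigl(V_N^\dagger(g\otimes X)V_N\bigr)=\sum_hX_{g,h}\otimes h
\end{equation}
over the Pauli operators $h$ on $\sL^{\otimes N}$. Since $2^{-kN}\Tr[(h\otimes h')\Sw_\sL]=\delta_{h,h'}$, we get
\begin{equation}\label{eq:twocopy}
\Lambda_{b,g}(X\otimes Y)=\sum_hX_{g,h}\otimes Y_{g,h}.
\end{equation}
If $s,t$ are Pauli operators on $\sM$, then each $t_{g,h}$ is Hermitian, so
\begin{equation}\label{eq:positive}
\tau\bigl[(s\otimes s)\Lambda_{b,g}(t\otimes t)\bigr]=\sum_h\tau(s\,t_{g,h})^2\ge0 .
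\end{equation}
For $s=t=I$ this is $b(g)$. Hence $W^b_N=\tau(\Lambda_b(y)^NI)$. Also $b(I)=1$, so $W^b$ is a walk enumerator. Exchanging $\sL$ and $\sE$ gives the same statements for $a$. We write $\rho_a,\rho_b$ for the two radii of convergence.

The absence of silent cycles is replaced by the following condition, a Hilbert--Schmidt variant of a notion of Kretschmann and Werner \cite{KW05}.

\begin{definition}
For an operator $X$ on $\sM$, let $X^{(N)}=\tau_\sE(V_N^\dagger(I\otimes X)V_N)$ and $\epsilon_N(X)=\|X^{(N)}-I\otimes\tau_\sM X^{(N)}\|$. The seed is \emph{forgetful} if $\epsilon_N(X)\to0$ for every $X$.
\end{definition}

For a Clifford seed and a Pauli operator $X$, we have $\epsilon_N(X)=1$ if an $N$-step walk of physical weight zero in the centralizer diagram leads from a nonidentity state to $X$, and $\epsilon_N(X)=0$ otherwise. So a Clifford seed is forgetful exactly when that diagram has no silent cycle.

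\begin{lemma}\label{lem:forget}
A seed is forgetful if and only if $1$ is an algebraically simple eigenvalue of $\Lambda_b(0)$ and all other eigenvalues have modulus less than $1$. If the seed is forgetful and $c=0$, then $\Lambda_a(0)$ has the same property.
\end{lemma}

\begin{proof}
Both maps fix $I$. Take $g=I$ on $N$ frames in \eqref{eq:expand}, and write $X_h=X_{g,h}$ and $X_h^\circ=X_h-\tau(X_h)I$. Then $\sum_h\|X_h^\circ\|^2=\epsilon_N(X)^2$ and $\sum_h\|X_h\|^2=\|X^{(N)}\|^2$. Moreover, $\|X^{(N)}\|$ is at most the operator norm of $X$. Modulo multiples of $I$,
\[
X_h\otimes Y_h\equiv X_h^\circ\otimes Y_h+\tau(X_h)\,I\otimes Y_h^\circ .
\]
By \eqref{eq:twocopy} and the Cauchy--Schwarz inequality, the distance from $\Lambda_b(0)^N(X\otimes Y)$ to $\mathbb CI$ is at most $\epsilon_N(X)\|Y^{(N)}\|+\|X^{(N)}\|\epsilon_N(Y)$. For a forgetful seed this tends to $0$. The map induced on the quotient by $\mathbb CI$ therefore has spectral radius less than $1$, as required. If $c=0$, then $\Lambda_a(0)^N(X\otimes Y)$ is the single term $h=I$ of \eqref{eq:twocopy}, and the same bound applies.

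Conversely, the spectral condition implies that $O_N=\Lambda_b(0)^N(X^\dagger\otimes X)$ tends to a multiple of $I$. By \eqref{eq:twocopy}, $\epsilon_N(X)^2=2^m\tau(\Sw_\sM O_N)-\tau(O_N)$. This tends to $0$ because $2^m\tau(\Sw_\sM)=1$.
\end{proof}

In particular, the forgetful seeds form an open set of unitaries.

\subsection{The Quantum MacWilliams Identity}

In the rest of this section $q=4$, so that $\tilde y=(1-y)/(1+3y)$, and
\[
\kappa=\kappa_{(n-k+c)/2}(y)=\frac{(1+3y)^n}{2^{n-k+c}}.
\]
The next lemma is a form of the tensor identity of Cao and Lackey \cite{CL22}, and we include a short proof. For a Clifford seed, its restriction to the span of the operators $s\otimes s$, with $s$ a Pauli operator, is the quantum WAM identity of \cite{LHL16}.

\begin{lemma}\label{lem:swap}
For every operator $O$ on $\sM\otimes\sM$, we have $\Lambda_b(y)(O\Sw_\sM)=\kappa\,\Lambda_a(\tilde y)(O)\,\Sw_\sM$.
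\end{lemma}

\begin{proof}
On one qubit, $\sum_gg\otimes g=2\Sw$. Hence on one frame
\[
\Gamma_y:=\sum_gy^{\wt(g)}g\otimes g=\bigl((1-y)I+2y\Sw\bigr)^{\otimes n},\qquad
\Gamma_y\Sw_\sP=\Bigl(\frac{1+3y}2\Bigr)^n\Gamma_{\tilde y}.
\]
Since $\Sw_\sP\Sw_\sM\VV=\VV\,\Sw_\sM\Sw_\sL\Sw_\sE$, it follows that
\[
\VV^\dagger(\Gamma_y\otimes O\Sw_\sM)\VV\,\Sw_\sL=\Bigl(\frac{1+3y}2\Bigr)^n\VV^\dagger(\Gamma_{\tilde y}\otimes O)\VV\,\Sw_\sE\Sw_\sM .
\]
Apply $2^{-k-2c}\Tr_{\sL\sE}$ to both sides.
\end{proof}

\begin{theorem}\label{thm:quantum}
For every seed unitary and all $y\in[0,1]$,
\begin{equation}\label{eq:qmain}
\rho_b(y)=\frac{2^{n-k+c}}{(1+3y)^n}\;\rho_a\!\left(\frac{1-y}{1+3y}\right).
\end{equation}
If the seed is forgetful, then \eqref{eq:newton} holds with $W=W^a$ and $W'=W^b$, for every $d\ge1$ such that $W^b_\fr=O(y^d)$.
\end{theorem}

\begin{proof}
Iterate Lemma~\ref{lem:swap}, starting from $O=I$, and use $\Sw_\sM=2^{-m}\sum_ss\otimes s$. This gives
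\[
\kappa^NW^a_N(\tilde y)=\tau\bigl[\Lambda_b(y)^N(\Sw_\sM)\,\Sw_\sM\bigr]
=4^{-m}\sum_{s,t}\tau\bigl[(s\otimes s)\Lambda_b(y)^N(t\otimes t)\bigr]\ge4^{-m}W_N^b(y),
\]
where \eqref{eq:positive} lets us drop all terms except $s=t=I$. The same inequality for the dual code at $\tilde y$, together with \eqref{eq:kappa}, gives $\kappa^NW_N^a(\tilde y)\le4^mW_N^b(y)$. Lemma~\ref{lem:transfer} now yields \eqref{eq:qmain}.

If the seed is forgetful, then $W^b$ is regular at $0$ by Lemma~\ref{lem:forget}. By Lemma~\ref{lem:swap}, $\kappa(0)\Lambda_a(1)$ is similar to $\Lambda_b(0)$, and we have just shown that $\kappa(0)^NW^a_N(1)\ge4^{-m}$. So $W^a$ is regular at $1$, and the second part of Lemma~\ref{lem:transfer} applies.
\end{proof}

\subsection{The Free Distance of a Quantum Convolutional Code}

In a degenerate code the lightest terms of $W^b_\fr$ are harmless errors, and the free distance may lie beyond the range of \eqref{eq:newton}. The exact identity \eqref{eq:qmain} still determines it.

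Assume that $c=0$ and that the seed is forgetful. By Lemma~\ref{lem:forget}, there are linear functionals $\alpha,\beta$ with $\Lambda_a(0)^jO\to\alpha(O)I$ and $\Lambda_b(0)^jO\to\beta(O)I$. Given a Pauli error $g$ on finitely many frames, let $g[j]$ be $g$ preceded by $j$ identity frames. We have $|\tau(\hat g)|^2=a(g)$, and \eqref{eq:twocopy} gives $\|\hat g\|^2=2^m\tau(\Sw_\sM\Lambda_{b,g}I)$. Therefore the following limits exist:
\begin{equation}\label{eq:bulk}
\bar a(g):=\lim_j\bigl|\tau(\widehat{g[j]})\bigr|^2=\alpha(\Lambda_{a,g}I),\qquad
\bar b(g):=\lim_j\bigl\|\widehat{g[j]}\bigr\|^2=\beta(\Lambda_{b,g}I).
\end{equation}
They do not change when identity frames are added at either end of $g$.

The difference $v(g)=\bar b(g)-\bar a(g)\ge0$ is the limiting squared distance from $\widehat{g[j]}$ to the scalars. Thus $v(g)=0$ is the Knill--Laflamme condition \cite{KL97} for detecting $g$, in the limit where $g$ is far from the start of the stream. We define the \emph{free distance}, the \emph{pure distance} and the \emph{multiplicities} by
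\[
d=\min\{\wt(g):v(g)>0\},\qquad\delta=\min\{\wt(g):g\ne I,\ \bar b(g)>0\},\qquad\nu_w=\sum_{\wt(g)=w}v(g),
\]
where the sum contains one error from each class of translates. Note that $1\le\delta\le d$.

For a Clifford seed, $v(g)=1$ if $g$ is the output of a closed walk at the identity with nontrivial logical input, and $v(g)=0$ otherwise. In that case $d$ is the usual free distance \cite{PTO09}, and $\nu_w$ counts the undetectable errors of weight $w$ up to translation.

\begin{theorem}\label{thm:distance}
Let the seed be forgetful, with $c=0$. If $d$ is finite, then as $y\downarrow0$,
\begin{equation}\label{eq:distance}
\frac{(1+3y)^n}{2^{n-k}}\cdot\frac{\rho_a(y)}{\rho_a(\tilde y)}=1+\sum_{w=d}^{d+\delta-1}\nu_wy^w+O(y^{d+\delta}),
\end{equation}
where the displayed $\nu_w$ are finite and $\nu_d>0$. If $d=\infty$, the left side equals $1$ for small $y\ge0$. In particular, $n$, $k$ and $W^a_\fr$ determine $d$ and, when it is finite, $\nu_d$.
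\end{theorem}

\begin{proof}
Let $\lambda_a,\lambda_b$ be the dominant eigenvalues of $\Lambda_a(y),\Lambda_b(y)$ near $y=0$. By Lemmas~\ref{lem:regular} and \ref{lem:forget} and by \eqref{eq:qmain}, the left side of \eqref{eq:distance} equals $\rho_a/\rho_b=\lambda_b/\lambda_a$ for small $y\ge0$.

Sum over the Pauli errors on $N$ frames to define
\[
\bar A_N=\sum_g\bar a(g)y^{\wt(g)}=\alpha(\Lambda_a(y)^NI),\qquad
\bar B_N=\sum_g\bar b(g)y^{\wt(g)}=\beta(\Lambda_b(y)^NI),
\]
where the equalities come from \eqref{eq:bulk}. Both sequences form walk enumerators that are regular at $0$. By \eqref{eq:asym}, the functions $\bar A_N/\lambda_a^N$ and $\bar B_N/\lambda_b^N$ lie within $1/2$ of $1$ on a fixed complex disc about $0$, for all large $N$. Their logarithms are thus uniformly bounded there. Cauchy's estimates give, for each Taylor coefficient at $0$,
\begin{equation}\label{eq:loglimit}
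\frac1N\log\frac{\bar B_N}{\bar A_N}\longrightarrow\log\frac{\lambda_b}{\lambda_a}.
\end{equation}
If $d=\infty$, then $\bar A_N=\bar B_N$, and hence $\lambda_a=\lambda_b$.

Let $d$ be finite. We have $\bar B_N-\bar A_N=O(y^d)$, and $\bar A_N=1+O(y^\delta)$ because $\bar a\le\bar b$. Since $\delta\le d$,
\[
\log\frac{\bar B_N}{\bar A_N}=\log\Bigl(1+\frac{\bar B_N-\bar A_N}{\bar A_N}\Bigr)=\bar B_N-\bar A_N+O(y^{d+\delta}).
\]
An error whose support spans $\ell(g)$ frames has $\max\{0,N-\ell(g)+1\}$ translates within $N$ frames. So for $1\le w<d+\delta$, the coefficient of $y^w$ on the left of \eqref{eq:loglimit} is
\[
\sum_{\wt(g)=w}v(g)\max\Bigl\{0,\,1-\frac{\ell(g)-1}N\Bigr\},
\]
summed over classes of translates. By monotone convergence this tends to $\nu_w$. Hence $\nu_w$ is finite and is the coefficient of $y^w$ in $\log(\lambda_b/\lambda_a)$. Exponentiating adds the constant $1$ and terms of order at least $2d\ge d+\delta$, which proves \eqref{eq:distance}. Finally, $\nu_d>0$ by the definition of $d$.
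\end{proof}

For $m=0$ the left side of \eqref{eq:distance} is $W^b_1/W^a_1$. The theorem then reduces to the criterion of \cite{SL97} that the distance is the first weight at which the two enumerators differ.

\section{Conclusion}\label{sec:conclusion}

A MacWilliams identity for CCs does not require the full WAM, nor encoders that are minimal or dual to each other. The free-distance enumerator of any encoder determines a polynomial invariant that obeys an exact identity. It also determines the dual free distance $d$ and, for dual encoders without silent cycles, the dual spectrum below $2d$. The obstruction of Shearer and McEliece therefore begins at weight $2d$, and it occurs there over every field and for every $d\ge2$.

For quantum codes on qubits, the identity between radii of convergence holds for every seed unitary. We obtained the free distance from it only for forgetful seeds without entanglement assistance, and we proved optimality of the range of weights only for classical codes. Whether the range in Theorem~\ref{thm:distance} is optimal is left open.

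\end{document}
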